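# Minimax estimation of a large dimensional covariance matrix under Hankel dependence

Claude

*Autonomous unpublished manuscript*

**Abstract**

We estimate the common bandable covariance matrix of $n$ Gaussian vectors in $\mathbb R^p$ when the cross covariance of the $i$-th and $j$-th vectors depends only on $i+j$. For cross covariances of order $(i+j)^{-\beta}$ we find the minimax rate in operator norm. Under slow decay it is $(n\log n)^{-\beta}$, and the banded sample covariance matrix misses it by a power of $n$. For cross covariances that are small once $i+j\ge a_n$, uniformly consistent estimation is possible if and only if $a_n=o\big(n\log n\,\log(n/\log p)\big)$. At this threshold we compute the exact limit of the minimax relative risk, which is a hyperbolic secant.

**Key words and phrases.** High-dimensional data, Hankel cross covariance, long range dependence, tapering, extrapolation, minimax risk.

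**AMS 2020 Subject Classifications.** Primary 62H12; Secondary 62C20, 47B35.

## 1 Introduction

Gene expression and brain imaging studies record a large number $p$ of variables on a moderate number $n$ of occasions. The data form a $p\times n$ matrix $X=(C_1,\dots,C_n)$ whose columns share a covariance matrix $\Sigma$. Suppose that the entries of $\Sigma$ decay away from the diagonal with exponent $\alpha$. For independent columns, [Bickel and Levina, 2008] proved that banding the sample covariance matrix gives a consistent estimator. [Cai et al., 2010] showed that the minimax rate in operator norm, for $p\ge n$, is

$$\rho_n=n^{-\alpha/(2\alpha+1)}+\sqrt{n^{-1}\log p},$$

and [Xiao and Bunea, 2014] showed that banding attains it.

To allow dependent columns, [Bhattacharjee and Bose, 2014] wrote $\mathrm{Cov}(C_i,C_j)$ as a Schur product $\Lambda_{ij}*\Sigma$. Besides the stationary pattern, they introduced the Hankel pattern $\Lambda_{ij}=\Lambda_{i+j}$. It describes, for instance, an initial disturbance that is shared by all columns and gradually wears off. They assumed that the entries of $\Lambda_r$ are $O(a_n/n^2)$ for $r\ge a_n$. By embedding this class in an unstructured one, they obtained consistency when $a_n\log p=o(n)$.

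Later work treats other kinds of dependence. [Huang et al., 2026] attain $\rho_n$ adaptively under short range dependence. [Shu and Nan, 2019] allow autocorrelations of order $|i-j|^{-\beta}$. For $\beta<1/2$ they get the entrywise rate $n^{-\beta}\log p$, and their minimax results concern the range in which the rate for independent data survives. None of these arguments exploits a Hankel pattern.

We ask how much Hankel dependence can be tolerated. The answer has two sources. Positive definiteness forces the strong part of any Hankel dependence to be a mixture of exponentials, which a fixed local centering removes. The variance lost in this way can then be partly recovered by extrapolating beyond the end of the sample.

Theorem 3.1 bounds the risk of the resulting estimator without any decay assumption. Theorem 3.2 gives the minimax rate when $\Lambda_r=O(r^{-\beta})$, for every $\beta>0$. Theorem 3.3 replaces the sufficient condition $a_n=o(n/\log p)$ by the necessary and sufficient condition $a_n=o(n\log n\log(n/\log p))$, and gives the limiting risk throughout the critical window.

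Several of our tools have precedents. Chebyshev extrapolation, with a gain of a factor $\log n$ in sample size, is familiar from the estimation of unseen species ([Orlitsky et al., 2016], [Wu and Yang, 2019]). Convex duality and the three lines theorem are used for such problems in [Polyanskiy and Wu, 2019]. [Brown and Grabovsky, 2024] found the exponent $(2/\pi)\arcsin(1/x_0)$ for extrapolating a completely monotone function from $[0,1]$ to a fixed point $x_0$. The same conformal map appears below, in a regime where the horizon tends to infinity and we need the limiting error itself. The low numerical rank of positive Hankel matrices is studied in [Beckermann and Townsend, 2017].

## 2 The model, assumptions and examples

A *Hankel model* is an infinite centered Gaussian sequence $C_1,C_2,\dots$ in $\mathbb R^p$ with

$$\mathrm{Var}(C_i)=\Sigma,\qquad \mathrm{Cov}(C_i,C_j)=H_{i+j}=\Lambda_{i+j}*\Sigma\quad(i\ne j).$$

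We observe the first $n$ vectors, and the $\Lambda_r$ are unknown. The matrices $H_r$, $r\ge3$, are necessarily symmetric, and we put $H_2=0$.

Write $\|\cdot\|$ for the operator norm and $\|\cdot\|_\infty$ for the largest absolute entry. Fix $0<\epsilon<1$ and $\alpha,K_0,K_1>0$. We always assume that $\Sigma=((\sigma_{ij}))$ lies in

$$\mathcal U=\Big\{\Sigma:\ \epsilon I\preceq\Sigma\preceq\epsilon^{-1}I,\ \ \max_j\sum_{i:|i-j|>k}|\sigma_{ij}|\le K_0k^{-\alpha}\ \ \forall k\ge1\Big\}.$$

We consider two classes of Hankel models:

$$\mathcal P(\beta)=\big\{\|\Lambda_r\|_\infty\le K_1r^{-\beta}\ \ \forall r\ge3\big\},\qquad \mathcal H_n(a_n)=\big\{\|\Lambda_r\|_\infty\le K_1a_n/n^2\ \ \forall r\ge a_n\big\}.$$

The second is the class of [Bhattacharjee and Bose, 2014], with the model allowed to depend on $n$ as in their Remark 3.6. We drop their restriction $a_n<n$. We also drop their requirement $\sigma_{ij}\neq0$, whose purpose is to make $\Lambda_r$ identifiable.

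**Example 2.1.** Let $\xi,Z_1,Z_2,\dots$ be independent $\mathcal N_p(0,I)$ vectors. For $0<s\le1$ and $T\ge1$ put

$$C_i=\sqrt s\,e^{-i/T}\xi+(1-se^{-2i/T})^{1/2}Z_i .$$

Then $\Sigma=I$ and $\Lambda_r=se^{-r/T}I$. Let $\hat\Sigma=n^{-1}XX'$, and let $B_k$ delete the entries with $|i-j|>k$. We have $E(\hat\Sigma\mid\xi)-I=\bar s(\xi\xi'-I)$, where $\bar s\asymp s\min(1,T/n)$. Apply Jensen's inequality to the leading block of order $k+1$ and to the diagonal. For $0\le k\le p-1$ this gives

$$E\|B_k(\hat\Sigma)-\Sigma\|\ \ge\ \bar s\max\big(k,\ E\max_j\xi_j^2-1\big)\ \ge\ c\,s\min(1,T/n)\,(k+\log p).\tag{2.1}$$

**Example 2.2.** Fix an integer $a\ge3$. Let $C_{a-i}=C_i$ for $1\le i<a$, and let the columns be otherwise independent. Then $H_a=\Sigma$ and all other $H_r$ vanish. So a Hankel cross covariance need not be smooth or monotone in $r$.

## 3 Results

**Local centering.** For each $l\ge1$, split $\{i\le n: l^2\le i<(l+1)^2\}$ into its even and its odd elements. Let $\Pi$ be the orthogonal projection of $\mathbb R^n$ that subtracts from each coordinate the mean of its group. For weights $w\in\mathbb R^n$, which may be negative, put

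$$S_w=X\Pi\,\mathrm{Diag}(w)\,\Pi X',\qquad \psi_w(y)=\sum_{i=1}^nw_iy^{i-1},\qquad \Omega_w=n\max_i|w_i| .$$

**Tapering.** Let $R_k(A)$ be the Schur product of $A$ with the matrix whose entries are $(1-|i-j|/k)_+$. Then $V_k=2R_{2k}-R_k$ is the taper of [Cai et al., 2010].

**Extrapolation.** For $1\le m\le n$, let $N=\lfloor n/m\rfloor$ and let $T_m$ be the Chebyshev polynomial of degree $m$. Define $w$ by

$$\psi_w(y)=\frac{1-T_m(2y^N-1)}{2m^2N(1-y)},\tag{3.1}$$

and put $\hat\Sigma_{k,m}=V_k(S_w)$. For $m=1$ all the weights equal $1/n$.

**Theorem 3.1.** *There is a constant $K=K(\epsilon,K_0)$ such that in every Hankel model, for $1\le m\le n$, $k\ge1$ and $k+\log p\le n$,*

$$\big(E\|\hat\Sigma_{k,m}-\Sigma\|^2\big)^{1/2}\le K\bigg(k^{-\alpha}+6^m\sqrt{\frac{k+\log p}{n}}+\Big\|\frac1{mn}\sum_{i=1}^{mn}H_{2i}\Big\|\bigg).$$

The dependence enters only through the last term. That term is not multiplied by $k$ or $\log p$, and its average runs over $mn$ indices although only $n$ columns are observed.

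**Theorem 3.2.** *Let $\beta>0$, $p\ge n$ and $\log p=o(n)$. Put $\ell_n=\log(e+n^{-\beta}/\rho_n)$. Then, with the infimum taken over all estimators,*

$$\inf_{\tilde\Sigma}\sup_{\mathcal P(\beta)}\big(E\|\tilde\Sigma-\Sigma\|^2\big)^{1/2}\asymp\rho_n+(n\ell_n)^{-\beta}.$$

*The rate is attained by $\hat\Sigma_{k,m}$ with $k=\lceil n^{1/(2\alpha+1)}\rceil$ and $m=\lceil\ell_n/4\rceil$. In contrast, for $\beta<1$ there is $c>0$ such that*

$$\inf_k\sup_{\mathcal P(\beta)}E\|B_k(\hat\Sigma)-\Sigma\|\ge c\big(n^{-\alpha\beta/(\alpha+1)}+n^{-\beta}\log p\big).\tag{3.2}$$

**Remark 3.1.** Let $p$ grow polynomially in $n$. If $\beta\ge\alpha/(2\alpha+1)$, the rate is that of independent data. Otherwise it is $(n\log n)^{-\beta}$. Ordinary banding loses a power of $n$ whenever $\beta<(\alpha+1)/(2\alpha+1)$.

For $\mathcal H_n(a_n)$ we use the relative error, which lies within a factor $\epsilon^{\pm1}$ of the error in operator norm.

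**Theorem 3.3.** *Let $p\to\infty$ and $\log p=o(n)$. Suppose that*

$$\frac{a_n}{n\,\log n\,\log(n/\log p)}\to\theta\in[0,\infty].$$

*Then*

$$\lim_{n\to\infty}\ \inf_{\tilde\Sigma}\sup_{\mathcal H_n(a_n)}E\big\|\Sigma^{-1/2}\tilde\Sigma\,\Sigma^{-1/2}-I\big\|=\min\bigg\{\operatorname{sech}\sqrt{\frac{8}{\pi\theta}},\ \frac{1-\epsilon^2}{1+\epsilon^2}\bigg\}.$$

*In particular, a uniformly consistent estimator exists if and only if $\theta=0$.*

**Remark 3.2.** The second entry of the minimum is the maximal risk of the constant estimator $2\epsilon(1+\epsilon^2)^{-1}I$. So from a finite value of $\theta$ onward, ignoring the data is asymptotically minimax. Ordinary banding fails much earlier. By (2.1) with $s=1$ and $T=a_n/(2\log n)$, its maximal risk stays away from zero once $a_n\ge n\log n/\log p$.

**Remark 3.3.** When $a_n\ge2n$, the condition defining $\mathcal H_n(a_n)$ involves no pair of observed columns. It constrains the sample through the positive definiteness of the infinite covariance array. The assumption that the sample begins an infinite sequence is therefore essential.

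**Remark 3.4.** The tuning uses $(\alpha,\beta)$ in Theorem 3.2 and $\theta$ in Theorem 3.3. We do not study adaptation.

## 4 Proofs

Constants $K$ and $c$ do not depend on $n$, $p$ or the model. For a signed measure, $\|\omega\|$ is its total variation.

Let $I$ run over all sets of $k$ consecutive integers, and let $u_I$ be $u$ with the coordinates outside $I$ set to zero. Then $u'R_k(A)u=k^{-1}\sum_Iu_I'Au_I$. Hence $R_k$ preserves the semidefinite order, and for symmetric $A$,

$$\|R_k(A)\|\le\max_I\|A_{I\times I}\|\le\|A\|.\tag{4.1}$$

The norm of a symmetric matrix is at most its largest absolute row sum, and these sums are bounded on $\mathcal U$. So for all $j,k\ge1$,

$$\|H_r\|\le K\|\Lambda_r\|_\infty,\qquad\|V_k(\Sigma)-\Sigma\|\le K_0k^{-\alpha},\qquad\|R_k(\Sigma)-\Sigma\|\le Kj/k+K_0j^{-\alpha}.\tag{4.2}$$

### 4.1 Lemmas

The first lemma is a one-sided form of the theorem of [Nehari, 1957]. It follows from the classical factorization argument, and we claim no novelty for it.

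**Lemma 4.1.** *Fix a Hankel model and a unit vector $u$. Put $\sigma^2=u'\Sigma u$ and $h_r=u'H_ru$. There is a positive measure $\mu$ on $[-1,1]$, of mass at most $2\sigma^2$, such that*

$$h_r=\int x^{r-2}\,d\mu(x)+b_r\quad(r\ge2),\qquad\big\|((b_{i+j}))_{i,j\ge1}\big\|\le2\sigma^2 .$$

*Consequently, for every $J\ge1$,*

$$\frac1J\sum_{i=1}^J\int x^{2i-2}\,d\mu\le\frac1J\sum_{i=1}^Jh_{2i}+\frac{2\sigma^2}{\sqrt J}.\tag{4.3}$$

*Proof.* Since $|h_r|\le\sigma^2$, the rule $L(z^j)=h_{j+2}$ defines a continuous linear functional on real power series with absolutely summable coefficients. Let $|f|_1$ and $|f|_2$ denote the $L^1$ and $L^2$ norms on the unit circle with normalized measure. The matrix $((h_{i+j}))$ is the covariance matrix of $(u'C_i)$ minus $\mathrm{Diag}(\sigma^2-h_{2i})$. Hence $L(q^2)\ge-2\sigma^2|q|_2^2$ for every such series $q$.

We claim that every real polynomial $f$ that is nonnegative on $[-1,1]$ satisfies

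$$L(f)\ge-2\sigma^2|f|_1.\tag{4.4}$$

Approximating $f$ by $f(tz)+\delta$, with $\delta\downarrow0$ and suitable $t\uparrow1$, we may assume that $f$ has no zeros on $[-1,1]$ or on the circle. Its zeros in the disc then form conjugate pairs. Let $B$ be the Blaschke product of those in the upper half disc, and let $B^*(z)=\overline{B(\bar z)}$.

The function $f/(BB^*)$ is analytic and zero free near the closed disc, and it is positive on $[-1,1]$. So it has an analytic square root $g$ with real coefficients. Write $Bg=q_1+\mathrm iq_2$, where $q_1,q_2$ have real coefficients. Then $f=q_1^2+q_2^2$ and $|q_1|_2^2+|q_2|_2^2=|Bg|_2^2=|f|_1$. This proves (4.4).

On real polynomials define

$$\mathcal S(f)=\inf\{L(F)+2\sigma^2|F-f|_1:\ F\text{ a polynomial},\ F\ge0\text{ on }[-1,1]\}.$$

By (4.4), $\mathcal S$ is finite and sublinear. The Hahn–Banach theorem gives a linear $L_0\le\mathcal S$. Taking $F=0$ shows that $|L_0(f)|\le2\sigma^2|f|_1$. Taking $F=f$ shows that $L-L_0$ is nonnegative on polynomials that are nonnegative on $[-1,1]$. So $L-L_0$ is given by a positive measure $\mu$ on $[-1,1]$, of mass $-L_0(1)\le2\sigma^2$.

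Put $b_r=L_0(z^{r-2})$. The norm bound follows from $|L_0(q\tilde q)|\le2\sigma^2|q|_2|\tilde q|_2$. Applied to the first column it gives $\sum b_r^2\le4\sigma^4$, and (4.3) follows by the Cauchy–Schwarz inequality. □

The next lemma shows that local centering reduces the problem to approximation by $\psi_w$.

**Lemma 4.2.** *With $u,\sigma^2,\mu$ as above, every $w\in\mathbb R^n$ satisfies*

$$\Big|u'(ES_w)u-\psi_w(1)\sigma^2+\int\psi_w(x^2)\,d\mu\Big|\le K\Omega_wn^{-1/2}.\tag{4.5}$$

*If $k+\log p\le2n$, then also*

$$E\|R_k(S_w-ES_w)\|^2\le K\Omega_w^2\,(k+\log p)/n.\tag{4.6}$$

*Proof.* Let $v_x=(1,x,\dots,x^{n-1})'$. By Lemma 4.1, $\mathrm{Var}(X'u)=\Gamma+D$, where

$$\Gamma=\int v_xv_x'\,d\mu,\qquad\|D\|\le4\sigma^2,\qquad D_{ii}=\sigma^2-\int x^{2i-2}d\mu .$$

On either group with index $l$, the entries of $v_x$ vary by at most $d_l=|x|^{l^2-1}-|x|^{(l+1)^2-1}$. We have $\sum_ld_l\le1$ and

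$$d_l\le(2l+1)|x|^{l^2-1}(1-|x|)\le(2l+1)/l^2 .$$

Hence $\|\Pi v_x\|^2\le\sum_l(2l+1)d_l^2\le9$. It follows that $\mathrm{Tr}(\Pi\Gamma\Pi)\le18\sigma^2$ and $\|\mathrm{Var}(\Pi X'u)\|\le22\sigma^2$.

The rank of $I-\Pi$ is at most $2\sqrt n$, so the trace norm of $\Pi D\Pi-D$ is at most $16\sigma^2\sqrt n$. Thus $u'(ES_w)u=\mathrm{Tr}\big(\mathrm{Diag}(w)\Pi(\Gamma+D)\Pi\big)$ differs from $\sum_iw_iD_{ii}$ by at most $K\Omega_wn^{-1/2}$. This is (4.5).

Next, $u'S_wu$ is a linear combination of $n$ independent $\chi_1^2$ variables, with coefficients bounded by $22\sigma^2\Omega_w/n$ in absolute value. Bernstein's inequality gives

$$P\Big(|u'(S_w-ES_w)u|>K\Omega_w\big(\sqrt{t/n}+t/n\big)\Big)\le2e^{-t}.$$

In (4.1) it suffices to consider at most $p$ blocks. The norm of each is at most twice the largest absolute value of its quadratic form on a $1/4$-net of at most $9^k$ unit vectors. A union bound and integration in $t$ give (4.6). □

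The following lemma supplies the weights for Theorem 3.3.

**Lemma 4.3.** *Let $\gamma>0$ and $s>\operatorname{sech}(2\sqrt\gamma)$. There is a continuous $\phi$ on $[0,\infty)$, vanishing at infinity, with $\phi(0)=1$ and $|\phi|\le s$ on $[\gamma,\infty)$, that has the following property. If $\tau=\tau_n\to\infty$ and $\tau e^{\pi\tau/2}=o(n)$, there are $w\in\mathbb R^n$ with*

$$\Omega_w=O(\tau e^{\pi\tau/2}),\qquad\sup_{\lambda\ge0}\big|\psi_w(e^{-\lambda/(n\tau)})-\phi(\lambda)\big|\to0 .$$

*Proof.* Choose $0<b<2$ with $\operatorname{sech}(b\sqrt\gamma)\le s$. Let $\chi(|x|^2)$, $x\in\mathbb R^2$, be the characteristic function of a smooth radial density supported in the disc of radius $2-b$. Put

$$\phi(\lambda)=\chi(\lambda)\,\frac{\cos(b\sqrt{\lambda-\gamma})}{\cosh(b\sqrt\gamma)} .$$

For $z\in\mathbb C^2$ we have $|\mathrm{Im}\sqrt{z_1^2+z_2^2-\gamma}|\le|\mathrm{Im}\,z|+\sqrt\gamma$. By the Paley–Wiener theorem, $\phi(|x|^2)$ is therefore the Fourier transform of a smooth real radial function supported in the disc of radius $2$. In polar coordinates this reads $\phi(\lambda)=\int_0^1J_0(2\sqrt{r\lambda})g(r)\,dr$, where $J_0$ is the Bessel function and $g$ is real and of bounded variation.

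Let $F(\zeta)=\int_0^1e^{r\zeta}g(r)\,dr$. Then $|F(\zeta)|\le Ke^{\mathrm{Re}\,\zeta}/|\zeta|$ for $\mathrm{Re}\,\zeta\ge1$. The Laplace transform of $r\mapsto J_0(2\sqrt{r\lambda})$ is $e^{-\lambda/\zeta}/\zeta$, so Parseval's formula gives

$$\phi(\lambda)=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,\zeta=1}F(\zeta)\frac{e^{-\lambda/\zeta}}{\zeta}\,d\zeta .$$

For $\lambda\ge0$ define

$$f_\tau(\lambda)=\frac1{2\pi\mathrm i}\int_{\mathrm{Re}\,\zeta=1}F(\zeta)\frac{e^{-\lambda/z}}{z}\,d\zeta,\qquad z=\tau\sin(\zeta/\tau).$$

On the strip $1\le\mathrm{Re}\,\zeta\le\pi\tau/2$ we have $\mathrm{Re}\,z>0$ and $|z|\ge2|\zeta|/\pi$. So the integrand is bounded there by $Ke^{\mathrm{Re}\,\zeta}|\zeta|^{-2}$. For fixed $\zeta$ with $\mathrm{Re}\,\zeta=1$ we have $z\to\zeta$, and $e^{-\lambda/z}\to e^{-\lambda/\zeta}$ uniformly in $\lambda\ge0$. By dominated convergence, $f_\tau\to\phi$ uniformly on $[0,\infty)$.

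Now move the contour to $\zeta=\tau(\pi/2+\mathrm iv)$, where $z=\tau\cosh v$:

$$f_\tau(\lambda)=\frac1{2\pi}\int_{\mathbb R}F\big(\tfrac{\pi\tau}2+\mathrm i\tau v\big)\,e^{-(\lambda/\tau)\operatorname{sech}v}\operatorname{sech}v\,dv=\int_{[0,1]}e^{-\lambda t/\tau}\,d\omega(t).$$

The measure $\omega$ is real because $F(\bar\zeta)=\overline{F(\zeta)}$, and $\|\omega\|\le Ke^{\pi\tau/2}$.

Let $\tilde\omega$ be the image of $\omega\otimes\mathrm{Uniform}[0,1]$ under $(t,t')\mapsto(1-1/\tau)t+t'/\tau$. It has a density on $[0,1]$ bounded by $\tau\|\omega\|$. Since $\phi$ vanishes at infinity,

$$\int e^{-\lambda t/\tau}d\tilde\omega(t)=f_\tau\big((1-1/\tau)\lambda\big)\int_0^1e^{-\lambda t'/\tau^2}dt'\to\phi(\lambda)$$

uniformly in $\lambda\ge0$. Finally put $w_i=\tilde\omega\big(((i-1)/n,i/n]\big)$ and $y=e^{-\lambda/(n\tau)}$. Then $\psi_w(y)$ differs from the left side by at most $n^{-1}\tau\|\omega\|\sum_i(y^{i-1}-y^i)=o(1)$. □

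The remaining lemmas are for the lower bounds. They show that the factor $e^{\pi\tau/2}$ and the level $\operatorname{sech}(2\sqrt\gamma)$ cannot be improved.

**Lemma 4.4.** *Let $\tau\ge4$ and $f(\lambda)=\int_{[0,1]}e^{-\lambda t/\tau}d\omega(t)$. Suppose that $\|\omega\|\le\tau^{-2}e^{\pi\tau/2}$ and $|f(\lambda)|\le1+\lambda$ for $\lambda\ge0$. Then, for an absolute constant $A$,*

$$|f^{(j)}(0)|\le A\quad(j\ge0),\qquad|f^{(j)}(0)|\le Aj^3(e/j)^j\quad(1\le j\le\sqrt\tau).$$

*Proof.* The function $G(z)=\int(1-tz/\tau)^{-1}d\omega(t)$ is analytic off $[\tau,\infty)$, and its Taylor series is $\sum_jf^{(j)}(0)(-z)^j$. For $\mathrm{Re}\,z<0$ we have $G(z)=-z^{-1}\int_0^\infty e^{\lambda/z}f(\lambda)\,d\lambda$, and hence

$$|G(z)|\le\big(|z|/|\mathrm{Re}\,z|\big)^2(1+|z|).\tag{4.7}$$

Put $z=\tau\sin(\zeta/\tau)$, with $\zeta$ in the strip $-1\le\mathrm{Re}\,\zeta\le\pi\tau/2-1$. We need three estimates.

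First, let $a=\pi/2-1/\tau$. The sine maps $\{x+\mathrm iy:|x|\le a\}$ onto the region between the two branches of a hyperbola, which is star shaped about $0$. On that region, $|1-\sin(x+\mathrm iy)|=\cosh y-\sin x\ge1-\sin a\ge1/(3\tau^2)$. Hence $|G(z)|\le3e^{\pi\tau/2}$ throughout the strip.

Second, $\mathrm{Re}\,z\ge-1-|\mathrm{Im}\,z|$ on the strip, because $\cosh y\le1+|\sinh y|$ and $\tau\cos(1/\tau)\ge1$. Hence $|z+2|\ge1/2$ and $1+|z|\le7|z+2|$.

Third, for $\zeta=-1+\mathrm iy$ we have $|\mathrm{Im}\,z|/|\mathrm{Re}\,z|=\cot(1/\tau)|\tanh(y/\tau)|\le|y|$. Hence $|z|/|\mathrm{Re}\,z|\le|\zeta+2|$ on the left edge.

So $\Phi(\zeta)=G(z)(z+2)^{-1}(\zeta+2)^{-2}$ is bounded by $6e^{\pi\tau/2}$ on the strip, and by $7$ on its left edge. The strip has width $\pi\tau/2$, so the three lines theorem gives $|\Phi(\zeta)|\le7e^{\mathrm{Re}\,\zeta+1}$.

Now let $|z|\le\sqrt\tau$ and $\zeta=\tau\arcsin(z/\tau)$. Then $|\zeta-z|\le|z|^3/\tau^2\le1/2$. If $\mathrm{Re}\,z\ge-1/2$, then $\zeta$ lies in the strip and the bound on $\Phi$ applies. Otherwise (4.7) applies. In both cases $|G(z)|\le K(1+|z|)^3e^{|z|}$ with $K$ absolute. Cauchy's estimates on the circles of radius $1$ and $j$ finish the proof. □

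**Lemma 4.5.** *Fix $\gamma>0$, and let $\tau=\tau_n\to\infty$ and $0<\delta=\delta_n\to0$. Put $\eta=3\tau^2e^{-\pi\tau/2}$ and $y_j=e^{-(\gamma+\delta j)/(n\tau)}$ for $j\ge0$. There are real numbers $\nu_j$ such that*

$$\sum_j(1+\delta^2j)|\nu_j|\le1,\qquad\max_{1\le i\le n}\Big|\sum_j\nu_j(1-y_j^i)\Big|\le\eta,\qquad\sum_j\nu_j\ge\operatorname{sech}(2\sqrt\gamma)-o(1).$$

*Proof.* The first constraint defines a compact convex subset of $\ell^1$. By the minimax theorem, the maximum of $\sum\nu_j$ under the first two constraints equals

$$\inf_{w\in\mathbb R^n}\bigg\{\sup_j\frac{|1-\sum_iw_i(1-y_j^i)|}{1+\delta^2j}+\eta\sum_i|w_i|\bigg\}.$$

Suppose that, along a subsequence, some $w$ makes the expression in braces smaller than a constant $c>0$. We must show that $c\ge\operatorname{sech}(2\sqrt\gamma)$. Put

$$f(\lambda)=c^{-1}\Big[1-\sum_iw_i\big(1-e^{-(\gamma+\lambda)i/(n\tau)}\big)\Big].$$

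Then $f(-\gamma)=1/c$ and $|f(\delta j)|\le1+\delta^2j$. For large $n$, $f$ has the form in Lemma 4.4 with $\|\omega\|\le1/c+2/\eta\le\tau^{-2}e^{\pi\tau/2}$.

Let $M=\max\{1,\sup_{\lambda\ge0}|f(\lambda)|/(1+\delta\lambda)\}$, which is finite. For every $\lambda\ge0$, Lemma 4.4 applies to $f(\lambda+\cdot)/(M(1+\delta\lambda))$. It gives $|f'(\lambda)|\le AM(1+\delta\lambda)$. Integrating from the nearest grid point on the left, we get $M\le1+A\delta M$. Hence $M\to1$.

By Lemma 4.4 applied to $f/M$, a further subsequence converges locally uniformly on $\mathbb C$ to an entire function $\phi$. This function is real on $\mathbb R$ and bounded by $1$ on $[0,\infty)$. It also satisfies $|\phi^{(j)}(0)|/j!\le Aj^3(e/j)^{2j}$ for all $j\ge1$, so $\phi(z^2)$ has exponential type at most $2$.

By [Duffin and Schaeffer, 1938], an entire function of exponential type at most $2$ that is real and bounded by $1$ on $\mathbb R$ is bounded by $\cosh(2\,\mathrm{Im}\,z)$ on $\mathbb C$. At $z=\mathrm i\sqrt\gamma$ this gives $1/c=\phi(-\gamma)\le\cosh(2\sqrt\gamma)$. □

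**Lemma 4.6.** *Let $\gamma,\tau,\eta$ be as in Lemma 4.5 and let $p\to\infty$. There are $m_0,m_1\ge0$ with*

$$m_0+m_1\le1+o(1),\qquad m_1-m_0\ge\operatorname{sech}(2\sqrt\gamma)-o(1),$$

*for which the following holds. Let $s=s_n>0$ and $\kappa=\kappa_n>0$ satisfy $n(s\eta/\kappa)^2=o(\log p)$. Put $v_0=\kappa+sm_0$ and $v_1=\kappa+sm_1$. Then there are Hankel models $Q_1,\dots,Q_p$ such that:*

1. *Under $Q_l$, $\Sigma$ is diagonal, with $l$-th diagonal entry $v_1$ and all other diagonal entries $v_0$.*
2. *For large $n$, $\|\Lambda_r\|_\infty\le2(s/\kappa)e^{-\gamma r/(2n\tau)}$ for all $r$.*
3. *$\inf_{\hat l}\max_lQ_l(\hat l\ne l)\to1$, the infimum being over all functions of $X$.*

*Proof.* Take $\delta=(\log p)^{-1/6}$ in Lemma 4.5, and discard the indices with $\nu_j=0$. For large $n$, Hölder's inequality gives

$$\sum_j|\nu_j|^{2/3}\le\Big(\sum_j(1+\delta^2j)^{-2}\Big)^{1/3}\le\delta^{-1}.$$

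Put $\mu_{1j}=\nu_j^++\delta^2|\nu_j|^{2/3}$ and $\mu_{0j}=\nu_j^-+\delta^2|\nu_j|^{2/3}$. Then $m_a=\sum_j\mu_{aj}$, $a=0,1$, have the stated properties.

A *row of type $a$* is the sequence $x_i=\sum_jy_j^{i/2}\xi_j+z_i$, $i\ge1$, built from independent variables

$$\xi_j\sim\mathcal N(0,s\mu_{aj}),\qquad z_i\sim\mathcal N\Big(0,\ \kappa+s\sum_j\mu_{aj}(1-y_j^i)\Big).$$

It has $\mathrm{Var}(x_i)=v_a$ and $\mathrm{Cov}(x_i,x_{i'})=s\sum_j\mu_{aj}y_j^{(i+i')/2}$ for $i\neq i'$. Under $Q_l$ let the rows be independent, with row $l$ of type $1$ and the others of type $0$. Taking $\Lambda_r$ diagonal gives claims 1 and 2.

Let $Q_0$ have all rows of type $0$. The Kullback–Leibler divergence between $\mathcal N(0,v)$ and $\mathcal N(0,v')$ is at most $(v-v')^2/(2vv')$. Revealing the $\xi_j$ and $z_1,\dots,z_n$ can only increase a divergence. So the divergence between the laws of $X$ under $Q_l$ and $Q_0$ is at most

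$$\sum_j\frac{\nu_j^2}{2\mu_{0j}\mu_{1j}}+\frac{ns^2\eta^2}{2\kappa^2}\le\frac{\delta^{-5}}2+o(\log p)=o(\log p).$$

Fano's inequality gives claim 3. □

### 4.2 Proof of Theorem 3.1

Put $M=m^2N$ and $J=mn$, so that $J/2\le M\le J$. The function (3.1) is a polynomial of degree less than $n$, and $\psi_w(1)=1$ because $T_m'(1)=m^2$.

The absolute values of the coefficients of $T_m(2y-1)$ add up to $T_m(3)\le6^m$. Division by $1-y$ forms partial sums of coefficients. Hence $\Omega_w\le2\cdot6^m$.

On $[-1,1]$ we have $0\le1-T_m(t)\le\min\{2,m^2(1-t)\}$. So for $0\le y\le1$,

$$0\le\psi_w(y)\le\min\Big\{1,\frac1{M(1-y)}\Big\}\le\frac4J\sum_{i=1}^Jy^{i-1}.$$

The last step uses $1-y^J\ge\frac12\min\{1,J(1-y)\}$. Apply (4.5) and (4.3) to every unit vector $u$. This gives

$$\|ES_w-\Sigma\|\le4\Big\|\frac1J\sum_{i=1}^JH_{2i}\Big\|+K6^mn^{-1/2}.$$

Now write

$$\hat\Sigma_{k,m}-\Sigma=V_k(S_w-ES_w)+V_k(ES_w-\Sigma)+\big(V_k(\Sigma)-\Sigma\big).$$

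Bound the three terms by (4.6), (4.1) and (4.2) respectively. □

### 4.3 Proof of Theorem 3.2

*Upper bound.* By Theorem 3.1 and (4.2), the risk is at most $K\big(6^m\rho_n+(mn)^{-\min(\beta,1/2)}\big)$. If $n^{-\beta}\le\rho_n$, then $m=1$ and this is $O(\rho_n)$. Otherwise $\beta<1/2$ and $\rho_n\le(e+1)n^{-\beta}e^{-\ell_n}$. Since $6^m\le6e^{\ell_n/2}$, both terms are then $O((n\ell_n)^{-\beta})$.

*Lower bound.* For independent Gaussian columns with $p\ge n$ and $\log p=o(n)$, [Cai et al., 2010] prove that the minimax mean squared error is at least $c\rho_n^2$. Their least favorable matrices are $I+o(1)$ in operator norm, so their bound holds over $\mathcal U$. This settles every subsequence along which $\ell_n$ is bounded, because then $n^{-\beta}=O(\rho_n)$.

We may therefore assume that $\ell_n\to\infty$. This forces $c_0:=\alpha/(2\alpha+1)-\beta>0$. Put $\tau=\log(n^{1/2-\beta}/\sqrt{\log p})$. Then

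$$\tfrac12\min(n^{c_0},e^\tau)\le n^{-\beta}/\rho_n\le e^\tau\le n,$$

so $\tau\to\infty$ and $\tau\le K\ell_n$.

Apply Lemma 4.6 with $\gamma=\kappa=1$ and $s=c(n\tau)^{-\beta}$. Eventually $\eta\le e^{-\tau}$, and so $ns^2\eta^2\le c^2\tau^{-2\beta}\log p=o(\log p)$, as required. For small $c$ we have $2se^{-r/(2n\tau)}\le K_1r^{-\beta}$ for all $r$. Since also $v_0,v_1\to1$, the models $Q_l$ lie in $\mathcal P(\beta)$.

If $\|\tilde\Sigma-\Sigma\|<(v_1-v_0)/2$, the largest diagonal entry of $\tilde\Sigma$ identifies $l$. By claim 3 of the lemma, the minimax risk is at least $(\frac12\operatorname{sech}2-o(1))s$. This exceeds a constant multiple of $(n\ell_n)^{-\beta}$.

*Proof of (3.2).* We may assume $k\le p-1$. Example 2.1 with $T=n$ and $s=cn^{-\beta}$ lies in $\mathcal P(\beta)$. By (2.1), the maximal risk is at least $cn^{-\beta}(k+\log p)$. This suffices if $k\ge n^{\beta/(\alpha+1)}$.

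For smaller $k$, take independent columns, and let $\Sigma$ be $I$ with the additional entries $\sigma_{1,k+2}=\sigma_{k+2,1}=c(k+1)^{-\alpha}$. Banding deletes these entries, so the error is at least $c(k+1)^{-\alpha}$. □

### 4.4 Proof of Theorem 3.3

The class $\mathcal H_n(a_n)$ increases with $a_n$, so it is enough to treat $0<\theta<\infty$. For a fixed $\vartheta>0$ put

$$\tau=\frac\vartheta\pi\log\frac n{\log p},\qquad\gamma=\frac{2\vartheta^2}{\pi\theta}.$$

Then $\tau\to\infty$, and

$$e^{\pi\tau/2}=\Big(\frac n{\log p}\Big)^{\vartheta/2},\qquad\frac{\gamma a_n}{2n\tau}\sim\vartheta\log n,\qquad2\sqrt\gamma=\vartheta\sqrt{\frac8{\pi\theta}}.\tag{4.8}$$

*Upper bound.* The constant estimator of Remark 3.2 gives the bound $(1-\epsilon^2)/(1+\epsilon^2)$. For the other bound, let $\vartheta<1$ and $s>\operatorname{sech}(2\sqrt\gamma)$. Take $\phi$ and $w$ from Lemma 4.3, and use the estimator $R_k(S_w)$ with $k=\lceil\log p\rceil$. By (4.8), $\Omega_w\sqrt{n^{-1}\log p}\to0$. So the right sides of (4.5) and (4.6) tend to zero.

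Fix a unit vector $u$ and use the notation of Lemma 4.1. Write $x^2=e^{-\lambda/(n\tau)}$ with $\lambda\in[0,\infty]$. All estimates below are uniform in $u$ and in the model.

We first show that $\mu\{\lambda<\gamma\}$ is small. Let $q$ put weight $1/n$ on each of the indices $\lceil a_n/2\rceil+2j$, $0\le j<n$. These have the same parity. By Lemma 4.1 and (4.2),

$$\int|x|^{a_n+4n}d\mu\le\int\Big(\sum_iq_ix^{i-1}\Big)^2d\mu=\sum_{i,j}q_iq_j(h_{i+j}-b_{i+j})\le\frac{Ka_n}{n^2}+\frac{2\sigma^2}n=n^{-1+o(1)}.$$

On $\{\lambda<\gamma\}$ the first integrand is at least $n^{-\vartheta-o(1)}$, by (4.8). Hence $\mu\{\lambda<\gamma\}\to0$.

Next, $x^2\ge e^{-1/n}$ on $\{\lambda\le\tau\}$. So (4.3) with $J=\lceil\sqrt n\rceil$ gives $\mu\{\lambda\le\tau\}\le(1+o(1))\sigma^2$. Splitting the range of $\lambda$ at $\gamma$ and $\tau$, we obtain

$$\Big|\int\psi_w(x^2)d\mu\Big|\le\sup|\phi|\cdot\mu\{\lambda<\gamma\}+s\,\mu\{\lambda\le\tau\}+2\sigma^2\sup_{\lambda>\tau}|\phi(\lambda)|+o(1)\le(s+o(1))\sigma^2 .$$

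Since $\psi_w(1)\to1$, (4.5) now yields

$$-(s+o(1))\Sigma\preceq ES_w-\Sigma\preceq(s+o(1))\Sigma .$$

The map $R_k$ preserves these inequalities, and $\|R_k(\Sigma)-\Sigma\|\to0$ by (4.2). Together with (4.6) and $\Sigma\succeq\epsilon I$, this bounds the relative risk of $R_k(S_w)$ by $s+o(1)$. Let $s\downarrow\operatorname{sech}(2\sqrt\gamma)$ and then $\vartheta\uparrow1$.

*Lower bound.* Let $\vartheta>1$, and fix

$$0<t<\min\Big\{\operatorname{sech}(2\sqrt\gamma),\ \frac{1-\epsilon^2}{1+\epsilon^2}\Big\}.$$

Put $v_1=\sqrt{(1+t)/(1-t)}$ and $v_0=1/v_1$. Both lie in $[\epsilon,\epsilon^{-1}]$, and $(1-t)v_1=(1+t)v_0$. These are the variances produced by Lemma 4.6 for

$$s=\frac{v_1-v_0}{m_1-m_0},\qquad\kappa=\frac{v_0+v_1}2\Big(1-t\,\frac{m_0+m_1}{m_1-m_0}\Big).$$

For large $n$, $s$ is bounded and $\kappa$ is bounded below by a positive constant. The lemma applies because, by (4.8),

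$$n\eta^2=9\tau^4\,(n/\log p)^{1-\vartheta}\log p=o(\log p).$$

For $r\ge a_n$, claim 2 and (4.8) give $\|\Lambda_r\|_\infty\le n^{-\vartheta+o(1)}\le K_1a_n/n^2$. So every $Q_l$ lies in $\mathcal H_n(a_n)$ for large $n$.

If the relative error of $\tilde\Sigma=((\tilde\sigma_{ij}))$ under $Q_l$ is less than $t$, then

$$\tilde\sigma_{ll}>(1-t)v_1=(1+t)v_0>\tilde\sigma_{jj}\qquad\text{for all }j\ne l,$$

and $\tilde\Sigma$ identifies $l$. By claim 3, the minimax risk is at least $t-o(1)$. Let $t$ increase to its upper limit and then let $\vartheta\downarrow1$. □
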